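# Estimating Group Average Treatment Effects from Cross-Fitted Logistic Risk Scores without Treatment-Effect Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

When high-risk membership is withheld from the analyst, treatment effects in the high-risk population are usually estimated by weighting with a risk score. This relies on treatment-effect sufficiency, the assumption that membership does not modify the effect given the score. We show that the assumption can be dropped when the score is a logistic regression cross-fitted on random folds of the analysis cohort. Contrasts between the folds give a pseudo-label that is exactly unbiased for each participant's hidden label, even if the risk model is wrong. With known treatment probabilities, a fixed number $K\ge2$ of folds, comparable leverages, and $p\to\infty$ features with $p\log n=o(n)$, the resulting estimator is asymptotically normal at rate $p^{-1/2}$. For a class of discrete features, we derive a local minimax lower bound at laws where the risk model is correct and membership is independent of the outcome given the covariates. The bound is attained, including its constant, if the conditional effect is linear in the features or $p^2=o(n)$. It matches the variance from a leverage-weighted validation sample of $(K-1)p$ labels. For the same features, a single full-sample fit permits no uniformly consistent estimator when $p^4=O(n)$.

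## 1 Introduction

Prevention studies in Alzheimer's disease often focus on participants who carry a marker of high risk, such as amyloid positivity. Such markers are sensitive to disclose, so the analyst who holds the treatments and outcomes may receive a predicted risk in place of the marker. Let $H$ indicate high-risk membership, $Z$ a prespecified subgroup, and $Y(a)$ the potential outcome under treatment $a$. The target is the group average treatment effect

$$\psi=E\{Y(1)-Y(0)\mid H=1,Z=z\}.\tag{1}$$

Zhang et al. (2026) estimate (1) by risk-score-weighted (RSW) soft targeting. In their Setting I, the score is a logistic regression cross-fitted within the cohort. In their Setting II, it comes from a reference sample. In both, RSW uses membership only through fitted scores and relies on treatment-effect sufficiency. Their hard-targeting benchmarks avoid that assumption but need the individual labels.

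Is such an assumption the unavoidable price of using scores instead of labels? For the true score or an external one, it is: the joint law of membership and outcome is unknown, and (1) is in general only partially identified (Cross and Manski, 2002; Kallus et al., 2022). Point identification has required further structure, such as principal ignorability (Ding and Lu, 2017) or a calibrated score that varies beyond the adjustment covariates (Kurbucz, 2026). Cross-fitted scores look no more promising, because each participant's score is computed without that participant's label. However, the fold-specific models disagree, and their disagreement is correlated with the hidden labels.

Several literatures anticipate parts of this observation. Summary statistics can reveal information about the individuals behind them (Homer et al., 2008), and leave-one-out encodings leak labels (Prokhorenkova et al., 2018). Kasiviswanathan et al. (2013) convert logistic coefficients into linear measurements of the labels, which is our first step. Bulik-Sullivan et al. (2015) separate genetic covariance from correlated noise in overlapping samples under a random-effects model. The closest estimator is the corrected label of Busa-Fekete et al. (2023) for learning from label proportions, which is essentially the intercept-only version of ours. Guarantees in that literature improve with the number of groups (see also Chen et al., 2026). Here there may be only two groups, and precision comes from the dimension of an unknown risk model.

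The closest lower bound is that of Hadar et al. (2019), who bound the error in estimating a correlation by the number of bits communicated. We use their information inequality. Counting bits alone would lose a logarithmic factor here and would not separate one fitted model from two. Work on pooled data (Erdős and Rényi, 1963; El Alaoui et al., 2016; Scarlett and Cevher, 2017) determines when linear measurements reveal the labels themselves. Our results concern what can be estimated below that threshold.

We propose a fold-contrast (FC) estimator. This paper (i) shows that it is exactly unbiased for the infeasible hard-targeting estimator; (ii) establishes inference without treatment-effect sufficiency; and (iii) derives, under the conditions of Section 2.4, the exact local minimax variance and an impossibility result for a single fitted model.

## 2 Methods

The full data are $n$ independent copies of $(O,H)$, where $O=(X,A,Y)$, $A$ is a binary treatment, and the covariates $X$ include $Z$. Write

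$$G=\mathbb I(Z=z),\qquad W(X)=\Pr(H=1\mid X),\qquad q=E(GH).$$

The risk model uses nonzero feature vectors $r_i=r(X_i)\in\mathbb R^p$, and $G$ is a linear combination of the features. Sample means are denoted by $\mathbb P_n$.

Fold labels $F_i$ are drawn independently and uniformly from $\{1,\ldots,K\}$, independently of the data. For a known $\lambda>0$, the penalized logistic fit that omits fold $k$ solves

$$\sum_{F_i\ne k}r_i\{H_i-\operatorname{expit}(r_i^\top\widehat\alpha^{(-k)})\}=\lambda\widehat\alpha^{(-k)}.\tag{2}$$

In what we call **Setting III**, the analyst observes $(O_i,F_i)_{i\le n}$ and the $K$ coefficient vectors, but no $H_i$. Releasing the cross-fitted scores $\widehat W_i=\operatorname{expit}(r_i^\top\widehat\alpha^{(-F_i)})$ is equivalent whenever the feature vectors in each fold span $\mathbb R^p$.

### 2.1 Identification and assumptions

We make three causal assumptions. **(A1) Consistency:** $Y=Y(A)$. **(A2) Unconfoundedness:** $A\perp\!\!\!\perp\{H,Y(0),Y(1)\}\mid X$. **(A3) Positivity:** $\pi(X)=\Pr(A=1\mid X)$ is bounded away from zero and one. Assumption (A2) holds when treatment is randomized given $X$. None of the three restricts how the effect depends on $H$.

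For working outcome regressions $\mu_0(X)$ and $\mu_1(X)$, define the subgroup signal

$$\Gamma=G\left\{\mu_1-\mu_0+\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}\right\}.$$

Under (A1)–(A3), $E(\Gamma\mid X,H)=G\,E\{Y(1)-Y(0)\mid X,H\}$. Therefore

$$\psi=\frac{E(H\Gamma)}q=\frac{E(W\Gamma)}q+\frac{E\{\kappa(X)\}}q,\qquad \kappa(X)=\operatorname{Cov}(H,\Gamma\mid X).\tag{3}$$

RSW targets the first term, and treatment-effect sufficiency sets the second to zero. With the labels, one could use the hard-targeting estimator $\widehat\psi_H=\mathbb P_n(H\Gamma)/\mathbb P_n(GH)$.

### 2.2 Three-step estimation

First, we recover the fold totals

$$T_k=\sum_{F_i=k}r_iH_i,\qquad S=\sum_{k=1}^KT_k.$$

Equation (2) expresses $S-T_k$ in terms of observed quantities, and summing over $k$ gives $(K-1)S$. Conversely, the totals, covariates and folds determine the coefficients. The denominator $\mathbb P_n(GH)$ is a linear function of $S$.

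Second, we choose working probabilities $w_i\in[0,1]$, a positive definite matrix $M$, and a coefficient vector $\gamma$. These may depend on $(O_i)_{i\le n}$ and $S$, which do not involve the folds. Put $\ell_i=r_i^\top Mr_i$ and $R_k=T_k-\sum_{F_i=k}r_iw_i$. The pseudo-label is

$$\widetilde H_i=w_i+\frac{r_i^\top M\,(KR_{F_i}-\sum_kR_k)}{(K-1)\ell_i}.\tag{4}$$

Natural choices are the full-sample fit for $w_i$, which can be computed from $S$, and the inverse information matrix for $M$. The correction in (4) is then a one-step deletion diagnostic (Pregibon, 1981): it approximates the difference between the in-sample and cross-fitted logits, multiplied by $n/\ell_i$.

Third, with $g_i=\Gamma_i-r_i^\top\gamma$, we set

$$\widehat\psi_{\mathrm{FC}}=\frac{\mathbb P_n(\widetilde Hg)+\gamma^\top S/n}{\mathbb P_n(GH)}.$$

**Theorem 1 (Exact unbiasedness).** *Let $K\ge2$. Conditionally on the full data $\mathcal D=(O_i,H_i)_{i\le n}$,*

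$$E(\widetilde H_i\mid\mathcal D)=H_i\quad\text{for every }i.$$

*If $\mathbb P_n(GH)>0$, then $E(\widehat\psi_{\mathrm{FC}}\mid\mathcal D)=\widehat\psi_H$. If also $M=(\mathbb P_nrr^\top)^{-1}$, then $\mathbb P_n\ell_i=p$ and*

$$\operatorname{Var}(\widehat\psi_{\mathrm{FC}}\mid\mathcal D)\le\frac{2\,\mathbb P_n(g_i^2/\ell_i)}{(K-1)\{\mathbb P_n(GH)\}^2}.$$

The only randomness in Theorem 1 is the fold assignment. In particular, the logistic model need not be correct.

### 2.3 Inference

We now fix $K$ and let $p\to\infty$ with $p\log n=o(n)$. Conditions (B1)–(B3) in Appendix A require leverages of a common order, known treatment probabilities, bounded outcomes, overlap, and consistent working quantities. Let $g=\Gamma-r^\top\gamma^*$ be the limit of $g_i$, and define

$$v=W(1-W),\qquad\Sigma=E(v\,rr^\top),\qquad\ell=r^\top\Sigma^{-1}r,\qquad\Lambda=E(\kappa\,rr^\top/\ell).$$

**Theorem 2 (Inference under Setting III).** *Suppose $K\ge2$, and that (A1)–(A3) and (B1)–(B3) hold. Then*

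$$\frac{\widehat\psi_{\mathrm{FC}}-\psi}{(V_g+V_\kappa)^{1/2}}\rightsquigarrow N(0,1),\qquad V_g=\frac{E(g^2/\ell)}{(K-1)q^2},\qquad V_\kappa=\frac{\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}}{(K-1)q^2}.$$

*Here $0\le V_\kappa\le V_g\asymp1/p$. The estimator*

$$\widehat V=\frac{\mathbb P_n(g_i^2/\ell_i)}{(K-1)\{\mathbb P_n(GH)\}^2}$$

*satisfies $\widehat V/V_g\to_p1$. Hence $\widehat\psi_{\mathrm{FC}}\pm z_{1-a/2}(2\widehat V)^{1/2}$ has asymptotic coverage at least $1-a$, where $z_{1-a/2}$ is the normal quantile. When $\kappa\equiv0$, omitting the factor 2 gives asymptotically exact coverage.*

### 2.4 Efficiency comparison

The coefficients are released exactly, so a nonlinear procedure might extract more from them than (4) does. We examine this near a law $P_0$ at which soft targeting is valid. Under $P_0$, the score is $W_{\alpha_0}$, where $W_\alpha=\operatorname{expit}(r^\top\alpha)$, and $H$ is independent of $(A,Y)$ given $X$. Conditions (B4)–(B5) also require sub-Gaussian features that take values on a lattice and are spread over it. An intercept with independent binary features is an example.

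Take $\mu_a=E(Y\mid X,A=a)$, and write $\tau(X)=E(\Gamma\mid X)$ and $\sigma^2(X)=\operatorname{Var}(\Gamma\mid X)$. With all quantities evaluated at $P_0$, let

$$V_n=\frac{E(\sigma^2/\ell)}{(K-1)q^2}.$$

Let $\mathcal P_n(\eta)$ contain the laws that satisfy (A1)–(A3), give $O$ the same distribution as $P_0$, have score $W_\alpha$ with $\|\alpha-\alpha_0\|\le\eta$, and satisfy $E|\kappa(X)|\le\eta$. Define

$$\mathcal R_n(\eta)=\inf_{\widehat\psi}\ \sup_{P\in\mathcal P_n(\eta)}E_P\{\widehat\psi-\psi(P)\}^2,$$

where the infimum is over all functions of the Setting III data.

**Theorem 3 (Local minimax variance).** *Suppose $K\ge2$, and that $P_0$ satisfies (A1)–(A3), (B1), (B2), (B4) and (B5).*

*(a) For every $\eta>0$, $\ \liminf_n\mathcal R_n(\eta)/V_n\ge1$.*

*(b) Suppose also that $\tau$ is linear in $r$, or that $p^2=o(n)$. Then there is a constant $C$ such that $\limsup_n\mathcal R_n(\eta)/V_n\le1+C\eta$ for all small $\eta$. If the constraint on $\kappa$ is removed from $\mathcal P_n(\eta)$, the same holds with $2+C\eta$.*

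In the linear case, the bound is attained by $\widehat\psi_{\mathrm{FC}}$ with $r^\top\gamma=\tau$.

To interpret $V_n$, suppose that each label were instead revealed independently with probability $(K-1)v\ell/n$. Since $E(v\ell)=p$, the expected size of this validation sample is $(K-1)p$. Its augmented inverse-probability-weighted estimator has first-order variance $q^{-2}E[v\sigma^2/\{(K-1)v\ell\}]=V_n$ under $P_0$. In this sense, the cross-fitted scores are worth $(K-1)p$ labels.

The factor is $K-1$ because one set of totals is spent on the unknown coefficient $\alpha$. The next result shows how little remains when there is only one set.

**Theorem 4 (A single fit).** *Let $P_0$ be as in Theorem 3(a). Define $\mathcal R_n^{(1)}(\eta)$ as above for an analyst who receives only the full-sample logistic fit. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$,*

$$\mathcal R_n^{(1)}(\eta)\ge c_\eta\min\{1,(n/p^4)^{1/3}\}.$$

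*Thus $p\,\mathcal R^{(1)}_n(\eta)\to\infty$, and no estimator is uniformly consistent if $p^4=O(n)$.*

For a comparison with RSW, take a single subgroup, constant $W$, $\tau$ and $\sigma$, and features consisting of an intercept and independent random signs. With $g=\Gamma-\tau$,

$$V_g=\frac{\sigma^2(1-q)}{q(K-1)p}.$$

If $\varrho$ is the correlation of $H$ and $\Gamma$, then (3) shows that the squared asymptotic bias of RSW is $\varrho^2(K-1)p\,V_g$. This exceeds the asymptotic variance of FC whenever $\varrho^2>2/\{(K-1)p\}$. With five folds and 100 features, the threshold is $|\varrho|\approx0.07$.

## 3 Discussion

Cross-fitting is intended to keep a participant's label out of that participant's score. Taken together, however, the fold-specific models determine an unbiased estimate of every label. Under our conditions, this allows inference on a high-risk treatment effect that neither the true score nor an external score identifies. It also means that a custodian who releases out-of-fold scores discloses information about the association between the withheld label and any variable the recipient holds.

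The results have several limitations. Membership must have been recorded in the analysis cohort, so the method does not apply to Setting II. Precision is governed by $p$ rather than $n$, and RSW can be much more precise when its assumption holds. We treat independent fold labels and, for inference, known treatment probabilities. The exact constant is local to conditional independence; with unrestricted $\kappa$, we determine the minimax risk only within a factor of two. We do not know whether a single fit permits consistency when $p$ is much larger than $n^{1/4}$. Finally, we report no simulations, and the finite-sample accuracy of the normal approximation remains to be assessed.

# Supplementary Material

## A Theoretical results

### A.1 Regularity conditions

The laws may change with $n$. The positive constants $c$ and $C$ do not, although their values may differ between displays. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

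**B1 (features).** The features are standardized so that $E(rr^\top)=I$, and $cp\le\|r\|^2\le Cp$ almost surely. The number of folds is fixed, $p\to\infty$, and $p\log n=o(n)$.

**B2 (boundedness and overlap).** The propensity $\pi$ is known. The outcome and the nonrandom functions $\mu_a$ are bounded by $C$. In addition, $c\le W\le1-c$, $\Pr(G=1)\ge c$, and $\operatorname{Var}(\Gamma\mid X)\ge c$ on $\{G=1\}$.

**B3 (working quantities).** We have $c\le w_i\le1-c$, $|g_i|\le C$, and $M=[\mathbb P_n\{w_i(1-w_i)r_ir_i^\top\}]^{-1}$. For a nonrandom $\gamma^*$ such that $g=\Gamma-r^\top\gamma^*$ is bounded by $C$,

$$\mathbb P_n|w_i-W(X_i)|+\mathbb P_n|g_i-g(O_i)|\to_p0.$$

**B4 (reference law).** Under $P_0$, $W=W_{\alpha_0}$, $H\perp\!\!\!\perp(A,Y)\mid X$, and the $\mu_a$ are the true regressions. For every unit vector $x$, $E\exp\{(x^\top r)^2/C\}\le2$.

**B5 (discrete features).** The vector $r$ takes values in a full-rank lattice $\mathcal L$ with covolume $\Delta\ge e^{-o(n)}$. Let $\mathcal L^*=\{\omega:\omega^\top x\in2\pi\mathbb Z\text{ for all }x\in\mathcal L\}$. For each $R>0$ there is $c_R>0$, not depending on $n$, such that

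$$E\{1-\cos(\omega^\top r)\}\ge c_R\qquad\text{whenever }\operatorname{dist}(\omega,\mathcal L^*)\ge R.$$

For example, let $r$ be the standardized version of $(1,b_1,\ldots,b_{p-1})$, where the $b_j$ are independent and binary with means in $[c,1-c]$. The norm and sub-Gaussian bounds are immediate, and the image of $\mathbb Z^p$ has $\Delta\ge1$. Modulo $\mathcal L^*$, write $\omega^\top r=t_0+\sum_jt_jb_j$ with $|t_j|\le\pi$. Independence gives

$$E\{1-\cos(\omega^\top r)\}\ge1-\exp\Big(-c\sum_{j\ge1}t_j^2\Big).$$

If the left side tends to zero along a sequence, then $\operatorname{Var}(\omega^\top r)\to0$ and the mean of $\omega^\top r$ approaches $2\pi\mathbb Z$. Since $\|\omega\|^2=E(\omega^\top r)^2$, it follows that $\operatorname{dist}(\omega,\mathcal L^*)\to0$. This verifies (B5).

### A.2 Proof of Theorem 1

Let $e_k$ be the $k$th coordinate vector in $\mathbb R^K$. Let $\xi_i\in\mathbb R^{K-1}$ be the coordinates of $\sqrt K(e_{F_i}-\mathbf 1/K)$ in an orthonormal basis of $\mathbf 1^\perp$. The $\xi_i$ are independent and bounded, have mean zero and identity covariance, and satisfy $\xi_i^\top\xi_j=K\mathbb I(F_i=F_j)-1$.

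With $u_j=H_j-w_j$, we have $KR_{F_i}-\sum_kR_k=\sum_j(\xi_i^\top\xi_j)r_ju_j$. The term $j=i$ contributes exactly $u_i$ to (4), so

$$\widetilde H_i-H_i=\frac1{(K-1)\ell_i}\sum_{j\ne i}(\xi_i^\top\xi_j)\,r_i^\top Mr_j\,u_j.$$

This has conditional mean zero. Put $a_{ij}=g_i\,r_i^\top Mr_j\,u_j/\ell_i$. Then $\widehat\psi_{\mathrm{FC}}-\widehat\psi_H=D/\mathbb P_n(GH)$, where

$$D=\mathbb P_n\{(\widetilde H-H)g\}=\frac{\sum_{i\ne j}a_{ij}\,\xi_i^\top\xi_j}{n(K-1)}.$$

The variables $\xi_i^\top\xi_j$, $i<j$, are uncorrelated with variance $K-1$. Hence

$$\operatorname{Var}(D\mid\mathcal D)=\frac{\sum_{i\ne j}(a_{ij}^2+a_{ij}a_{ji})}{n^2(K-1)}\le\frac{2\sum_{i,j}a_{ij}^2}{n^2(K-1)}.\tag{5}$$

When $M=(\mathbb P_nrr^\top)^{-1}$, we have $\mathbb P_n\ell_i=p$ and $\sum_j(r_i^\top Mr_j)^2=n\ell_i$. Since $|u_j|\le1$, the variance bound follows. $\square$

### A.3 Proof of Theorem 2

We prove a slightly more general statement for later use.

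**Lemma 1.** *Assume (B1) and $K\ge2$. Let $W_0(X)\in[c,1-c]$ satisfy $E|W-W_0|\to0$, and let $g(O)$ be bounded with $Eg^2\ge c$. Suppose the working quantities satisfy (B3) with limits $W_0$ and $g$, where $g$ need not have the form $\Gamma-r^\top\gamma^*$. Define $\Sigma$ and $\ell$ from $W_0$, and let*

$$\Lambda=E\{g(H-W)rr^\top/\ell\},\qquad s^2=\frac{E(g^2/\ell)+\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}}{K-1}.$$

*Then $D/s\rightsquigarrow N(0,1)$ and $\mathbb P_n(g_i^2/\ell_i)=E(g^2/\ell)+o_p(1/p)$.*

**Step 1: Matrix approximations.** By the matrix Chernoff inequality (Tropp, 2012), the eigenvalues of $\mathbb P_nrr^\top$ lie in $[1/2,2]$ except with probability at most $2pe^{-cn/p}\to0$. On this event, any numbers $f_i$ satisfy

$$\|\mathbb P_n(frr^\top)\|_{\rm op}\le2\max_i|f_i|,\qquad\|\mathbb P_n(frr^\top)\|_*\le Cp\,\mathbb P_n|f|.$$

For a nonrandom bounded function $f$, the inequality $\|\cdot\|_*\le\sqrt p\,\|\cdot\|_F$ gives

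$$E\|(\mathbb P_n-E)(frr^\top)\|_*\le Cp^{3/2}n^{-1/2}\|f\|_\infty=o(p)\|f\|_\infty.$$

It follows that $M^{-1}$ and $Q_n=\mathbb P_n(u^2rr^\top)$ are both within $o_p(p)$ of $\Sigma$ in nuclear norm. The eigenvalues of $M$ and $\Sigma$ lie in $[c,C]$. Thus $\|M-\Sigma^{-1}\|_*=o_p(p)$, $\ell_i\asymp p$, and $\mathbb P_n|\ell_i-\ell(X_i)|=o_p(p)$.

Set $J_n=\mathbb P_n(g_i^2r_ir_i^\top/\ell_i^2)$ and $\Lambda_n=\mathbb P_n(g_iu_ir_ir_i^\top/\ell_i)$. The same bounds give

$$\|J_n\|_{\rm op}\le C/p^2,\qquad\|\Lambda_n\|_{\rm op}+\|\Lambda\|_{\rm op}\le C/p,\qquad\|\Lambda_n-\Lambda\|_*=o_p(1).$$

**Step 2: Variance.** Since $\operatorname{tr}(MJ_n)=\mathbb P_n(g_i^2/\ell_i)$, Step 1 yields

$$n^{-2}\sum_{i,j}a_{ij}^2=\operatorname{tr}(MJ_nMQ_n)=\mathbb P_n(g_i^2/\ell_i)+o_p(1/p)=E(g^2/\ell)+o_p(1/p),$$

$$n^{-2}\sum_{i,j}a_{ij}a_{ji}=\operatorname{tr}\{(M\Lambda_n)^2\}=\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}+o_p(1/p).$$

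The diagonal terms contribute $O(1/n)$. The last trace is nonnegative because $\Lambda$ is symmetric. Hence $s^2\asymp1/p$, and (5) gives $\operatorname{Var}(D\mid\mathcal D)/s^2\to_p1$.

**Step 3: Normality.** We use a standard argument for quadratic forms (cf. de Jong, 1987), conditionally on $\mathcal D$. Let $b$ be the symmetric part of $(a_{ij})$ with its diagonal set to zero. With probability tending to one, $\|b\|_{\rm op}\le Cn/p$ and $\|b\|_F\asymp n/\sqrt p$.

Replace the $\xi_i$ one at a time by standard normal vectors. The form is affine in each $\xi_i$, and the first two moments agree. The expectation of a test function of the normalized form, with bounded third derivative, therefore changes by at most

$$C\|b\|_F^{-3}\sum_i\Big(\sum_jb_{ij}^2\Big)^{3/2}\le C\|b\|_{\rm op}/\|b\|_F\to0.$$

Because $\operatorname{tr}b=0$, the Gaussian form is a sum of independent centered $\chi^2_{K-1}$ variables weighted by the eigenvalues of $b$. Lyapunov's theorem applies, again because $\|b\|_{\rm op}/\|b\|_F\to0$. This proves Lemma 1.

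**Step 4: Conclusion.** Apply the lemma with $W_0=W$. Here $Eg^2\ge E\operatorname{Var}(\Gamma\mid X)\ge c$ and $E\{g(H-W)\mid X\}=\kappa$. Also $\mathbb P_n(GH)/q\to_p1$ and $\widehat\psi_H-\psi=O_p(n^{-1/2})=o_p(p^{-1/2})$. This gives the limit law and the consistency of $\widehat V$.

Finally, evaluate $a_{12}$ at $w=W$, $M=\Sigma^{-1}$ and the limiting $g$. Then $Ea_{12}^2=E(g^2/\ell)$ and $E(a_{12}a_{21})=\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}$. Cauchy–Schwarz gives $V_\kappa\le V_g$. $\square$

### A.4 A least favorable family

From now on, $P_0$ satisfies the conditions of Theorem 3(a), and $W_0=W_{\alpha_0}$. We change coordinates so that $\Sigma=I$, which alters the conditions only by constants. We allow $K=1$, which represents the single fit with $T_1=S$.

The family adapts the sensitivity model of Zhang et al. (2026). Put $v_\alpha=W_\alpha(1-W_\alpha)$. Let $\bar g=(\Gamma-\tau)/\sigma$ on $\{G=1\}$ and $\bar g=0$ elsewhere. This function is bounded, with $E(\bar g\mid X,A)=0$ and $E(\bar g^2\mid X)\le1$.

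Fix a function $\rho(X)$ with $|\rho|\le1/2$ and a number $t$ with $|t\bar g|\le1/2$. Under $P_{\alpha,t}$, draw $X$ from $P_0$ and an independent uniform sign $U$. Given $(X,U)$, draw independently

$$H\sim\operatorname{Bernoulli}(w_\alpha),\quad w_\alpha=W_\alpha+\rho Uv_\alpha,\qquad(A,Y)\sim(1+tU\bar g)\,P_0(\cdot\mid X).$$

The propensity is unchanged, so potential outcomes can be defined to satisfy (A1)–(A3). The law of $O$ is that of $P_0$, the score is $W_\alpha$, and $\kappa=t\rho v_\alpha\sigma$. By (3),

$$\psi(\alpha,t)=\frac{E(W_\alpha\tau)+tE(\rho v_\alpha\sigma)}{E(GW_\alpha)}.\tag{6}$$

Let $\varepsilon=(p/n)^{1/3}$, and give $\zeta=\alpha-\alpha_0$ the prior $N\{0,I/(n\varepsilon)\}$. Then

$$E\|\zeta\|^j\le C_j\varepsilon^j,\qquad n\varepsilon^4=p\varepsilon,\qquad\Pr(\|\zeta\|>1)\le e^{-cn\varepsilon}.\tag{7}$$

Write $\mathcal X=(X_i,F_i)_{i\le n}$, $\mathbf U=(U_i)_{i\le n}$, and $T=(T_1,\ldots,T_K)$. Let $\bar P_t$ be the law of $\{\mathcal X,(A_i,Y_i)_{i\le n},T\}$ averaged over the prior. These variables determine everything the analyst observes.

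Define $\Omega_\alpha=E\{w_\alpha(1-w_\alpha)rr^\top\}$. Averaging over $U$ and using the sub-Gaussian third moments gives

$$\Omega_0:=\Omega_{\alpha_0}=I-E(\rho^2v^2rr^\top),\qquad\|\Omega_\alpha-\Omega_0\|_{\rm op}\le C\|\zeta\|.\tag{8}$$

Moreover, $w_\alpha(1-w_\alpha)\ge v_\alpha/4\ge ce^{-|r^\top\zeta|}$. For $\|\zeta\|\le1$, the event $|r^\top\zeta|>x$ has arbitrarily small probability when the constant $x$ is large. Discarding it shows that, uniformly over $\|\zeta\|\le1$, $\Omega_\alpha\succeq cI$ and the inequality in (B5) holds with the weight $w_\alpha(1-w_\alpha)$ inserted and a smaller $c_R$.

### A.5 Entropy of the fold totals

Write $\operatorname{Ent}$ for Shannon entropy, and put

$$h_0=\frac{Kp}2\log\frac{2\pi en}K-K\log\Delta.$$

**Lemma 2.** *The following hold for large $n$.*

*(a) For any $\mathcal X$-measurable vector $\bar T$ and nonrandom matrix $B\succeq(n/K)I$,*

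$$\operatorname{Ent}(T\mid\mathcal X)\le\tfrac12E\{(T-\bar T)^\top B^{-1}(T-\bar T)\}+\tfrac12\log\det(2\pi B)-K\log\Delta+C.$$

*(b) For each fixed $\alpha$ with $\|\zeta\|\le1$,*

$$\operatorname{Ent}_\alpha(T\mid\mathcal X,\mathbf U)\ge h_0+\tfrac K2\log\det\Omega_\alpha-C(1+p\varepsilon).$$

Set $d=Kp$ and $z_i=e_{F_i}\otimes r_i$. Then $T=\sum_iz_iH_i$ lies in $\mathcal L^K$, which has covolume $\Delta^K$.

**Step 1: Upper bound.** A nonzero $\omega\in(\mathcal L^*)^K$ has $\omega^\top z\in2\pi\mathbb Z$. Hence $4\pi^2E(\omega^\top z)^2\le E(\omega^\top z)^4$, which forces $\|\omega\|\ge c$. By a volume comparison, at most $(1+2j)^d$ such points have norm at most $jc$. Since $d=o(n)$, it follows that $\sum_\omega e^{-\omega^\top B\omega/2}\le2$. Poisson summation now gives

$$\sum_{x\in\mathcal L^K}\exp\{-\tfrac12(x-\bar T)^\top B^{-1}(x-\bar T)\}\le2\Delta^{-K}\det(2\pi B)^{1/2}.$$

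Entropy is at most the cross-entropy against this discrete Gaussian, which proves (a).

**Step 2: A weighted collision probability.** Write $w=w_\alpha$, and put $\Omega=K^{-1}I_K\otimes\Omega_\alpha$ and $N=\sum_iz_i(H_i-w_i)$. Then $E(NN^\top)=n\Omega$. Let $\delta=C_1(d/n)^{1/2}$, with $C_1$ a large constant. For a centered Gaussian vector $\theta$ with covariance $(n\Omega)^{-1}$, define

$$\Phi(x)=E_\theta\{e^{\theta^\top x}\mathbb I(\|\theta\|\le\delta)\}=e^{x^\top\Omega^{-1}x/(2n)}\Pr\nolimits_\theta(\|\theta+\Omega^{-1}x/n\|\le\delta).$$

By Markov's inequality, $\Pr(\|\theta\|\le\delta/2)\ge1/2$. Thus the last probability is at least $1/2$ when $\|\Omega^{-1}x\|\le n\delta/2$. By symmetry of $\theta$, $\Phi\ge1/2$ everywhere.

The vector $N/\sqrt n$ is sub-Gaussian, so $\Pr\{\|N\|^2>Cn(d+x)\}\le e^{-x}$ for $x\ge0$. Together with $E(N^\top\Omega^{-1}N)=nd$, this gives $E\log\Phi(N)\ge d/2-C$ when $C_1$ is large.

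Let $(T',N')$ be an independent copy of $(T,N)$ given $(\mathcal X,\mathbf U)$. Apply Jensen's inequality to the product of $\Phi(N)$ and the conditional probability of the realized $T$. The result is

$$-\operatorname{Ent}_\alpha(T\mid\mathcal X,\mathbf U)+d/2-C\le\log\Xi,\qquad\Xi=E\big[\mathbb I(T=T')\,\Phi\{(N+N')/2\}\big].\tag{9}$$

**Step 3: Fourier evaluation.** Let $\mathcal V$ be the Voronoi cell of $(\mathcal L^*)^K$ at the origin. Its volume is $(2\pi)^d\Delta^{-K}$, and within it the distance to the lattice is $\|\omega\|$. Fourier inversion and independence across participants give

$$\Xi=\frac{\Delta^K}{(2\pi)^d}E_\theta\left\{\mathbb I(\|\theta\|\le\delta)\int_{\mathcal V}\chi(\omega,\theta)^n\,d\omega\right\},$$

where

$$\chi(\omega,\theta)=E\left|E\{e^{(\mathrm i\omega+\theta/2)^\top z(H-w)}\mid z,w\}\right|^2=\chi(0,\theta)-\beta(\omega,\theta),$$

$$\beta(\omega,\theta)=2E\big[w(1-w)e^{\theta^\top z(1/2-w)}\{1-\cos(\omega^\top z)\}\big].$$

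For $\|\theta\|\le\delta\to0$, Taylor expansion and sub-Gaussianity yield

$$\chi(0,\theta)\le1+\theta^\top\Omega\theta/4+C\delta^3,\qquad\beta(\omega,\theta)\ge\omega^\top\Omega\omega-C\|\omega\|^2(\delta+\|\omega\|^2).$$

Since $0\le\chi\le e^{\chi-1}$, we have $\chi^n\le\exp(n\theta^\top\Omega\theta/4+Cn\delta^3-n\beta)$.

Let $J=\int e^{-n\omega^\top\Omega\omega}d\omega=(\pi/n)^{d/2}(\det\Omega)^{-1/2}$. For a small constant $R$, we split $\int_{\mathcal V}e^{-n\beta}d\omega$ into three regions.

- On $\|\omega\|\le\delta$, the integral is at most $e^{Cn\delta^3}J$.
- On $\delta<\|\omega\|\le R$, we have $\beta\ge\omega^\top\Omega\omega/2$. The integral is at most $e^{-cn\delta^2}2^dJ\le J$ when $C_1$ is large.
- On the rest of $\mathcal V$, the weighted form of (B5) gives $\beta(\omega,\theta)\ge\beta(\omega,0)-C\delta\ge c$. The integral is at most $(2\pi)^d\Delta^{-K}e^{-cn}\le J$, because $d\log n=o(n)$ and $\Delta\ge e^{-o(n)}$.

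Finally, $E_\theta\exp(n\theta^\top\Omega\theta/4)=2^{d/2}$. Therefore

$$\Xi\le3e^{Cn\delta^3}\Delta^K\det(2\pi n\Omega)^{-1/2}.$$

Substituting into (9) and using $n\delta^3\le Cp\varepsilon$ proves (b). $\square$

### A.6 Information in the released models

**Lemma 3.** *For fixed $K\ge1$ and large $n$,*

$$\operatorname{KL}(\bar P_t\,\|\,\bar P_0)\le t^2(1+C|t|)\left\{-\frac{K-1}2\log\det\Omega_0+C(1+p\varepsilon)\right\}.$$

**Step 1: Reduction to the latent signs.** This step is the tensorized strong data-processing argument used by Hadar et al. (2019). Condition on $\mathcal X$ throughout. Both $T$ and $(O_i)_{i\le n}$ have laws that do not depend on $t$, and they are independent when $t=0$. The divergence is therefore their mutual information under $\bar P_t$.

The $O_i$ are independent, and each is generated from its own $U_i$. The chain rule and data processing give

$$I(T;O_1,\ldots,O_n)=\sum_iI(T,O_{<i};O_i)\le\sum_iI(T,U_{<i};O_i).$$

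Let $m_i=E(U_i\mid T,U_{<i})$. Given $(T,U_{<i})$, the observation $O_i$ has density $1+tm_i\bar g$ relative to its marginal law. Hence $I(T,U_{<i};O_i)\le t^2(1+C|t|)E(m_i^2)/2$. Pinsker's inequality gives $E(m_i^2)/2\le I(T,U_{<i};U_i)$. Summing over $i$ and averaging over $\mathcal X$,

$$\operatorname{KL}(\bar P_t\,\|\,\bar P_0)\le t^2(1+C|t|)\,I(T;\mathbf U\mid\mathcal X).$$

It remains to bound the three terms in

$$I(T;\mathbf U\mid\mathcal X)=\operatorname{Ent}(T\mid\mathcal X)-\operatorname{Ent}(T\mid\mathcal X,\mathbf U,\zeta)-I(\zeta;T\mid\mathcal X,\mathbf U).\tag{10}$$

**Step 2: The first term.** Put $\bar T=\sum_iz_iW_0(X_i)$, and define $y$ by

$$T-\bar T=(n/K)\,\mathbf 1\otimes\zeta+y+N_1,\qquad N_1=\sum_iz_i\{H_i-W_\alpha(X_i)\}.$$

Because $\Sigma=I$, Taylor expansion gives $\|E\{r(W_\alpha-W_0)\}-\zeta\|\le C\|\zeta\|^2$ for each fixed $\zeta$. The conditional covariance of $y$ has trace at most $Cnp\|\zeta\|^2$. By (7),

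$$\|E(y\mid\zeta)\|\le Cn\|\zeta\|^2,\qquad E\|y\|^2\le Cnp\varepsilon.\tag{11}$$

The vector $N_1$ has mean zero given $(\mathcal X,\zeta)$. Its second-moment matrix is $(n/K)\{I+O(\varepsilon)\}$ in operator norm.

Let $\Pi$ project onto the $p$-dimensional space $\{\mathbf 1\otimes x\}$, and take $B=(n/K)(I+\Pi/\varepsilon)$. The vector $(n/K)\mathbf 1\otimes\zeta$ has second-moment matrix $(n/K)\Pi/\varepsilon$. Its expected cross term with $y$ in the $B^{-1}$ quadratic form is at most $C\varepsilon nE\|\zeta\|^3\le Cp\varepsilon$. Thus $E\{(T-\bar T)^\top B^{-1}(T-\bar T)\}\le Kp+Cp\varepsilon$, and Lemma 2(a) gives

$$\operatorname{Ent}(T\mid\mathcal X)\le h_0+\tfrac p2\log(1+1/\varepsilon)+C(1+p\varepsilon).\tag{12}$$

**Step 3: The second term.** For $\|\zeta\|\le1$, use Lemma 2(b), together with $\log\det\Omega_\alpha\ge\log\det\Omega_0-Cp\|\zeta\|$ from (8). For $\|\zeta\|>1$, use nonnegativity of entropy. Since $h_0\le n$ for large $n$, (7) gives

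$$\operatorname{Ent}(T\mid\mathcal X,\mathbf U,\zeta)\ge h_0+\tfrac K2\log\det\Omega_0-C(1+p\varepsilon).\tag{13}$$

**Step 4: The third term.** Let $\widehat\zeta=n^{-1}\{S-\sum_ir_iw_{\alpha_0}(X_i,U_i)\}$. Then

$$n(\widehat\zeta-\zeta)=y_2+N_2,\qquad N_2=\sum_ir_i\{H_i-w_\alpha(X_i,U_i)\}.$$

The remainder $y_2$ satisfies (11), because $w_\alpha$ is Lipschitz in $r^\top\alpha$ and averages to $W_\alpha$ over $U$. The vector $N_2$ has mean zero given $(\mathcal X,\mathbf U,\zeta)$ and second-moment matrix $nE(\Omega_\alpha)$. Hence

$$nE\{(\widehat\zeta-\zeta)^\top\Omega_0^{-1}(\widehat\zeta-\zeta)\}\le p+Cp\varepsilon.$$

Comparison with the $N(0,\Omega_0/n)$ density bounds the differential entropy of $\zeta-\widehat\zeta$ by $\frac12\log\det(2\pi e\Omega_0/n)+Cp\varepsilon$. This also bounds the differential entropy of $\zeta$ given $(T,\mathcal X,\mathbf U)$. Subtracting from the prior entropy,

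$$I(\zeta;T\mid\mathcal X,\mathbf U)\ge\tfrac p2\log(1/\varepsilon)-\tfrac12\log\det\Omega_0-Cp\varepsilon.\tag{14}$$

Insert (12)–(14) into (10), and use $\log(1+\varepsilon)\le\varepsilon$. $\square$

### A.7 Proof of Theorem 3

**Step 1: Choice of alternatives.** Put

$$s_n^2=q^2V_n=\frac{E(\sigma^2/\ell)}{K-1}\asymp\frac1p,\qquad\rho_n=(1/p+\varepsilon)^{1/4}\to0.$$

For fixed $h\in\mathbb R$, choose

$$\rho=\frac{\rho_n\,p\,\sigma}{v\ell},\qquad t=\frac h{\rho_n\,p(K-1)s_n}.$$

Then $\|\rho\|_\infty\to0$, $t\to0$, $t^2(1+p\varepsilon)=O(\rho_n^2)$, and $tE(\rho v\sigma)=hs_n$. By (8),

$$-\log\det\Omega_0=\{1+o(1)\}E(\rho^2v^2\ell)=\{1+o(1)\}\rho_n^2p^2(K-1)s_n^2.$$

Writing $Q_h$ for the corresponding $\bar P_t$, Lemma 3 yields

$$\operatorname{KL}(Q_h\,\|\,Q_0)\le h^2/2+o(1).\tag{15}$$

**Step 2: The target.** The maps $\alpha\mapsto E(W_\alpha\tau)$ and $\alpha\mapsto E(GW_\alpha)$ have gradients of norm at most $C$. By the Gaussian Poincaré inequality, their prior variances are at most $C/(n\varepsilon)=o(1/p)$. Let $\bar\psi$ be the ratio of their prior means. Under the prior, (6) gives

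$$\psi(\alpha,t)=\bar\psi+hV_n^{1/2}+o_p(p^{-1/2}).\tag{16}$$

Also $\|\kappa\|_\infty\to0$ and $\|\zeta\|\to_p0$. Thus $P_{\alpha,t}\in\mathcal P_n(\eta)$ with prior probability tending to one.

**Step 3: Local asymptotic normality.** Construct $\widetilde H$ with $w=W_0$ and $M$ as in (B3). With $g=\Gamma-\tau$, define

$$Z_n=\mathbb P_n(\widetilde Hg)/s_n=\{\mathbb P_n(Hg)+D\}/s_n.$$

Consider $P_{\alpha,t}$ along any sequence with $\|\zeta\|\to0$. Then $\mathbb P_n(Hg)=hs_n+o_p(s_n)$. Lemma 1 applies, and $s/s_n\to1$ because $\|\Lambda\|_{\rm op}=o(1/p)$. It follows that $Z_n\rightsquigarrow N(h,1)$ along every such sequence, and hence under $Q_h$.

The limit of $Z_n$ already accounts for all the divergence allowed by (15). To use this, let $f_L(x)$ be $hx-h^2/2$ truncated to $[-L,L]$, and let $dQ^{(L)}\propto e^{f_L(Z_n)}dQ_0$. Then

$$\operatorname{KL}(Q_h\,\|\,Q^{(L)})=\operatorname{KL}(Q_h\,\|\,Q_0)-E_{Q_h}f_L(Z_n)+\log E_{Q_0}e^{f_L(Z_n)}.$$

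As $n\to\infty$ and then $L\to\infty$, the first expectation tends to $h^2/2$ and the logarithm tends to zero. By (15), the left side tends to zero. Pinsker's inequality therefore implies that, under $Q_0$,

$$\log(dQ_h/dQ_0)=hZ_n-h^2/2+o_p(1).$$

**Step 4: Lower bound.** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the expansion in Step 3, it states that any estimators $\widehat h_n$ satisfy

$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_{Q_h}\min\{(\widehat h_n-h)^2,L\}\ge E\min(\chi_1^2,L).$$

Apply it to $\widehat h_n=(\widehat\psi-\bar\psi)/V_n^{1/2}$. The loss is bounded and uniformly continuous. Neither the remainder in (16) nor the prior mass outside $\mathcal P_n(\eta)$ affects the limit. Letting $L\to\infty$ proves (a).

**Step 5: Upper bound.** Take $w=W_0$, $M=\Sigma^{-1}$ and $g=\Gamma-\tau$. Consider

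$$\widehat\psi=\{\mathbb P_n(\widetilde Hg)+\widehat m\}/\mathbb P_n(GH),$$

truncated to the bounded range of $\psi$ and set to zero if the denominator vanishes. Here $\widehat m$ estimates $E(H\tau)$.

If $\tau=r^\top\gamma$, use $\widehat m=\gamma^\top S/n$, which has mean squared error $O(1/n)$. Otherwise, let $\widehat\alpha$ minimize $\|S/n-E(rW_{\alpha'})\|$ over $\|\alpha'-\alpha_0\|\le\eta$, and use $\widehat m=\int W_{\widehat\alpha}\tau\,dP_0$. For small $\eta$, the Jacobian $E(v_{\alpha'}rr^\top)$ is at least $cI$ on this ball. Thus $\|\widehat\alpha-\alpha\|\le C\|S/n-E(rW_\alpha)\|$. The mean squared error of $\widehat m$ is then $O(p/n)$, which is $o(1/p)$ when $p^2=o(n)$.

By (5),

$$ED^2=\frac{n-1}{n(K-1)}\{Ea_{12}^2+E(a_{12}a_{21})\}.$$

Uniformly over $\mathcal P_n(\eta)$, we have $\|E\{(H-W_0)^2rr^\top\}-\Sigma\|_*\le Cp\eta$, so $Ea_{12}^2=E(\sigma^2/\ell)+O(\eta/p)$. Since $E(g\mid X)=0$,

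$$E(a_{12}a_{21})=\operatorname{tr}\{(\Sigma^{-1}\Lambda)^2\}\le C\|\Lambda\|_{\rm op}\|\Lambda\|_*\le CE|\kappa|/p.$$

Hence $ED^2\le(1+C\eta)s_n^2$. Without the constraint on $\kappa$, Cauchy–Schwarz gives $ED^2\le(2+C\eta)s_n^2$.

The sampling errors of $\mathbb P_n(Hg)$ and $\mathbb P_n(GH)$ have mean square $O(1/n)$. The denominator exceeds $q-C\eta$ except with probability $O(1/n)$. These contributions are $o(1/p)$, which proves (b). $\square$

### A.8 Proof of Theorem 4

Take $K=1$, $\rho\equiv1/2$ and $t=c_1\min\{1,(p\varepsilon)^{-1/2}\}$. Lemma 3 gives $\operatorname{KL}(\bar P_t\,\|\,\bar P_0)\le Cc_1^2$. Choose $c_1>0$ so small that the total variation distance is at most $1/2$ and $\|\kappa\|_\infty\le\eta$. Both priors then give $\mathcal P_n(\eta)$ probability tending to one.

Because $t\sqrt p\to\infty$, the argument for (16) gives

$$\psi(\alpha,0)=\bar\psi+o_p(t),\qquad\psi(\alpha,t)=\bar\psi+\frac{tE(v\sigma)}{2q}+o_p(t),$$

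where $E(v\sigma)\ge c$. Under at least one of the two mixtures, any estimator must therefore err by at least $ct$ with probability at least $1/4-o(1)$. Thus $\mathcal R_n^{(1)}(\eta)\ge ct^2$ for large $n$. The result follows because $(p\varepsilon)^{-1}=(n/p^4)^{1/3}$. $\square$
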